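# The Price of a Third Modality in Contrastive Embedding of Electronic Health Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Electronic health record (EHR) features can be embedded in a common space by fitting their cross-modal pointwise mutual information (PMI) matrices. With two modalities, one singular value decomposition (SVD) gives the best $p$-dimensional fit. We ask how many extra dimensions an efficient algorithm needs to compete with the best $p$-dimensional fit once a third modality is added. The answer is of order $p$. Dimension $2p$ suffices. On the other hand, there is an absolute constant $c_0>0$ such that, with dimension $(1+c_0)p$, it is NP-hard to come within any constant, polynomial or exponential factor of the optimal loss. Earlier hardness results for such problems require the number of blocks, or the complexity of the missing pattern, to grow. Two further results follow from the same reduction. In the multimodal log-linear model, no polynomial-time learner attains the root-$n$ rate in dimension $(1+c_0)p$ unless NP = RP. Unconditionally, the optimal loss per copy of a replicated three-modality problem is uncomputable, which rules out a formula of Eckart–Young type.

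## 1 Introduction

An EHR describes a patient through diagnoses, procedures, medications, laboratory tests and concepts extracted from notes. A common way to represent these features is to factorize a PMI matrix computed from co-occurrence counts (Levy and Goldberg, 2014; Arora et al., 2016). Cai et al. (2024) observed that modality-specific noise contaminates the within-modality blocks of this matrix. Their algorithm, CLAIME, therefore fits only the cross-modal blocks. The same principle underlies inter-battery and multiple-battery factor analysis (Tucker, 1958; Browne, 1980).

For two modalities there is a single cross-modal block, and the theorem of Eckart and Young (1936) gives the global minimizer for every input. For more modalities, Cai et al. propose a joint least-squares loss, minimize it by scaled gradient descent, and note that no explicit minimizer is available. This leaves room for an efficient method that is almost as good as the SVD. A practitioner would accept a somewhat larger loss, and would readily add a few coordinates to the embedding. We ask how many coordinates must be added.

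The problem is a positive semidefinite low-rank approximation with masked diagonal blocks. Masked approximation is NP-hard for general masks (Gillis and Glineur, 2011). Hardness with a relaxed rank is also known for general masks (Hardt et al., 2014; Chawin and Haviv, 2025). The closest result is that of Tunçel et al. (2022), who prove hardness within polynomial factors when only the diagonal is masked. In our terms, every feature is then its own modality.

All these reductions use masks whose complexity grows with the input, and the known results for simple masks are algorithms. For the unsymmetric problem, Razenshteyn et al. (2016) obtain a $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(mp/\varepsilon)}\mathrm{poly}(d)$ when a $d\times d$ mask has $m$ distinct columns. Musco et al. (2021) obtain polynomial-time guarantees for block-diagonal masks by multiplying the rank by a constant. To our knowledge, no published lower bound applies to a fixed number of modalities, which is the case that arises in EHR analysis.

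We show that three modalities already force an efficient algorithm to multiply the dimension by a constant greater than one, however large an approximation factor is allowed. We then transfer this bound to estimation in the generative model of Cai et al. Finally, we show without any complexity assumption that the optimal loss has no spectral formula, even up to a constant factor.

Section 2 describes the model, the loss and an algorithm that doubles the dimension. Section 3 states the lower bounds and the reduction behind them. Section 4 discusses their scope. All proofs are in the Supplementary Material.

## 2 Method

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a\lesssim b$ or $a=O(b)$ when $|a|\le Cb$ for an absolute constant $C$. Projections are orthogonal. There are $m$ modalities, with $d_1,\dots,d_m$ features, and $d=\sum_M d_M$.

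An *array* $A$ consists of matrices $A_{MM'}=A_{M'M}^\top\in\mathbb R^{d_M\times d_{M'}}$ for $M\ne M'$, and $\|A\|_F^2=\sum_{M<M'}\|A_{MM'}\|_F^2$. An *embedding of dimension $p$* is a tuple $V=(V_1,\dots,V_m)$ with $V_M\in\mathbb R^{d_M\times p}$. Algorithms read and write rational numbers in binary.

### 2.1 Model Assumptions

We use the model of Cai et al. (2024) with $m$ modalities. Patient $i\in[n]$ has a latent state $\mathbf c_i\sim N(0,I_p)$ and independent noise vectors $\boldsymbol\epsilon_i^{(M)}\sim N(0,\Sigma_M)$. These determine the logits
$$\xi_i^{(M)}=V_M^\star\mathbf c_i+\boldsymbol\epsilon_i^{(M)}.\tag{2.1}$$
Given the logits, the record in modality $M$ consists of independent draws from $\mathrm{softmax}(\xi_i^{(M)})$. The cross-covariances of the logits form the array $A^\star_{MM'}=V_M^\star V_{M'}^{\star\top}$. Up to normalization, this is the array that the cross-modal PMI matrices approximate.

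Given an estimate $A$ of $A^\star$, the multi-modality CLAIME loss and its optimal value are
$$\mathcal L_A(V)=\sum_{M<M'}\|A_{MM'}-V_MV_{M'}^\top\|_F^2,\qquad \mathrm{OPT}_p(A)=\inf_{\dim V=p}\mathcal L_A(V).\tag{2.2}$$
Cai et al. sum over ordered pairs, which doubles the loss. A near-minimizer inherits the accuracy of $A$, with no assumption on singular values, because
$$\mathrm{OPT}_p(A)\le\|A-A^\star\|_F^2,\qquad \mathcal L_{A^\star}(V)\le 2\mathcal L_A(V)+2\|A-A^\star\|_F^2.\tag{2.3}$$

### 2.2 An Algorithm with Extra Dimensions

The next lemma turns a choice of one subspace per modality into an embedding. It is used for both the upper and the lower bounds.

**Lemma 2.1.** *Let $P_M$ be a projection on $\mathbb R^{d_M}$ for each $M$, and suppose $\max\|A_{MM'}\|\le a\le t^2$ with $t>0$. There is an explicit embedding of dimension $\sum_M\operatorname{rank}(I-P_M)$ with $\|V_M\|^2\le mt^2$ and*
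$$\|A_{MM'}-V_MV_{M'}^\top-P_MA_{MM'}P_{M'}\|\le (m-2)a^2/t^2\qquad(M<M').$$

For $M<m$, let $I-P_M$ project onto the top $p$ left singular vectors of $[A_{M,M+1},\dots,A_{M,m}]$. Let $P_m=I$, and apply the lemma with $t$ large.

**Proposition 2.2.** *For any $\eta\in(0,1)$, this procedure gives an embedding of dimension at most $(m-1)p$ with $\mathcal L_A(V)\le\mathrm{OPT}_p(A)+\eta$, in time polynomial in the input length and $\log(1/\eta)$.*

Splitting a mask into rectangles in this way is the idea used by Musco et al. (2021). We use Proposition 2.2 only as a benchmark: two modalities need dimension $p$, and three need at most $2p$.

## 3 Theoretical Analysis

### 3.1 Extra Dimensions Are Necessary

**Theorem 3.1.** *There is an absolute constant $c_0>0$ with the following property. Fix $m\ge3$. Let $\rho\ge1$ be a constant, or let $\rho=d^K$ or $\rho=2^{d^K}$ for a fixed integer $K$. Unless P = NP, no polynomial-time algorithm, given $A$ and $p$, always returns an embedding $V$ with*
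$$\dim V\le(1+c_0)p\qquad\text{and}\qquad \mathcal L_A(V)\le\rho\,\mathrm{OPT}_p(A)+c_0\rho^{-20}\|A\|_F^2 .$$

The proof is in Supplementary S2.2. The constant $c_0$ does not depend on $\rho$, so tolerating a larger loss does not remove the need for extra dimensions.

**Remark 3.1.** For constant $\rho$, the additive allowance is a fixed fraction of $\|A\|_F^2$. The difficulty is therefore not one of numerical precision. Appending zero features shows that the theorem also holds under the restriction $p\le d^{\beta}$, for any fixed $\beta>0$.

### 3.2 A Gap between Statistical and Computational Rates

Theorem 3.1 concerns arbitrary arrays. We now consider data sampled from (2.1).

**Assumption 3.1.** There are three modalities, $p\le d$, and for each $M$ we have $V_M^{\star\top}\mathbf 1=0$ and $\|V_M^\star V_M^{\star\top}+\Sigma_M\|\le1$.

A learner receives $p$ and data on $n$ patients. The data may be records whose lengths are a fixed polynomial in $n+d$. They may also be the centered logits, to polynomially many bits, which is what records of unlimited length would reveal.

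**Theorem 3.2.** *Consider the models satisfying Assumption 3.1.*

1. *From the centered logits, the bound $\mathbb E\,\mathcal L_{A^\star}(\widehat V)\le3d^2/n$ is attained by an estimator of dimension $p$, and by a polynomial-time estimator of dimension $2p$.*
2. *Let $K$ be any constant. Unless NP = RP, no randomized learner running in time polynomial in $n+d$, on either kind of data, satisfies*
$$\mathbb P\Big(\dim\widehat V\le(1+c_0)p\ \text{ and }\ \mathcal L_{A^\star}(\widehat V)\le d^Kn^{-0.995}\Big)\ge\tfrac23$$
*for all $n$ and all such models.*

The proof is in Supplementary S2.3. The exponent $0.995$ is not optimized; what matters is that it is below one. For two modalities, the SVD attains the bound in part 1 in dimension $p$. Deriving an estimation lower bound from worst-case hardness, by hiding a small discrepancy in sampling noise, follows the approach of Zhang et al. (2014).

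### 3.3 There Is No Spectral Formula

Let $A\otimes I_\mu$ be the array with blocks $A_{MM'}\otimes I_\mu$. It describes $\mu$ unrelated copies of the same set of features. Embedding the copies separately shows that $\mathrm{OPT}_{\mu p}(A\otimes I_\mu)$ is subadditive in $\mu$. The optimal loss per copy therefore has a limit,
$$\overline{\mathrm{OPT}}_p(A)=\lim_{\mu\to\infty}\frac{\mathrm{OPT}_{\mu p}(A\otimes I_\mu)}{\mu}=\inf_{\mu\ge1}\frac{\mathrm{OPT}_{\mu p}(A\otimes I_\mu)}{\mu}.$$
For two modalities, this is the sum of the squared singular values of $A_{12}$ after the $p$-th.

**Theorem 3.3.** *Let $m=3$ and fix $\rho>1$. No algorithm, whatever its running time, takes a rational array $A$, an integer $p$ and a rational $s>0$, and distinguishes $\overline{\mathrm{OPT}}_p(A)\le s$ from $\overline{\mathrm{OPT}}_p(A)\ge\rho s$.*

The proof, in Supplementary S2.4, uses the theorem MIP\* = RE of Ji et al. (2020).

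**Remark 3.2.** A formula of Eckart–Young type is a sum over trailing singular values or eigenvalues of matrices built algebraically from the blocks. Such a formula $\Phi_p(A)$ is computable and satisfies $\Phi_{\mu p}(A\otimes I_\mu)=\mu\Phi_p(A)$. If a function with these two properties approximated $\mathrm{OPT}_p$ within a constant factor, it would approximate $\overline{\mathrm{OPT}}_p$ within the same factor. Theorem 3.3 excludes this.

### 3.4 The Reduction

All three lower bounds come from one construction. A *subspace system* of size $\nu$ is a tuple $\mathcal I=(G,T_1,T_2,T_3,T_4,J)$ of rational $\nu\times\nu$ matrices of norm at most one, where $G$ is symmetric and $J$ is a projection. Put $k=\operatorname{rank}J$. For $\kappa\in(0,1]$, a *$\kappa$-solution* is a $k$-dimensional subspace $U\subset\mathbb R^\nu$ such that
$$GU\perp U,\qquad T_iU\subset U\ \ (i\le4),\qquad \|Jx\|\ge\kappa\|x\|\ \ (x\in U).$$

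**Proposition 3.4.** *From $\mathcal I$ and an integer $h\ge1$, one can compute in polynomial time a three-modality array $A=A(\mathcal I,h)$ with $d=50\nu$ and $\|A_{MM'}\|\lesssim h^{20}$. It satisfies $A(\mathcal I\otimes I_\mu,h)=A(\mathcal I,h)\otimes I_\mu$. With $p=15\nu$, the following hold.*

(a) *If $\mathcal I$ has a $\kappa$-solution, some embedding of dimension $p$ has $\mathcal L_A(V)\lesssim\nu/(\kappa h)^2$ and $\|V_M\|^2\lesssim h^{41}$.*

(b) *Let $\delta>0$ be below a sufficiently small absolute constant. If some embedding of dimension at most $p+\delta\nu$ has $\mathcal L_A(V)\le\delta^3\nu$, then there is a projection $\Pi$ on $\mathbb R^\nu$ with*
$$\operatorname{tr}\Pi\ge k-6\delta\nu,\qquad \|\Pi G\Pi\|_F^2+\sum_{i=1}^4\|(I-\Pi)T_i\Pi\|_F^2\lesssim\delta\nu.\tag{3.1}$$

The bound in (a) improves with $h$, whereas (b) does not depend on $h$.

The construction works as follows. Suppose that $XY^\top=XZ^\top=I$ and that $YZ^\top=\Omega$ is skew-symmetric. In low dimension, the row space of $X$ must meet those of $Y$ and $Z$. A common vector $Y^\top y=X^\top x$ has squared length $y^\top\Omega y=0$. In an approximate fit such vectors are short, so Cauchy–Schwarz makes the two intersections describe nearly the same maximal isotropic subspace of $\Omega$. Auxiliary features on graded scales force this subspace to be block triangular in two opposite orders, and hence block diagonal. The blocks of $\Omega$ then impose the relations (3.1).

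## 4 Discussion and Conclusion

Assume P ≠ NP, and consider the factor by which a polynomial-time algorithm must enlarge the dimension to compete with the best fit. It equals one for two modalities and lies in $[1+c_0,2]$ for three. We have not determined its exact value, and our $c_0$ is small. We also do not know whether the factor must grow with $m$.

The lower bounds concern guarantees that hold uniformly over inputs or models, as those of the SVD do. They do not show that gradient descent fails on a particular cohort, and we report no experiments.

If every $V_M^\star$ has full column rank, the three-view identity $V_1^\star V_1^{\star\top}=A^\star_{12}(A^\star_{32})^{+}A^\star_{31}$ recovers the embedding, as in Anandkumar et al. (2012). This is stable when the estimation error is negligible compared with the smallest nonzero singular values. Theorem 3.2 shows that a root-$n$ theory for efficient three-modality learning must rely on some additional condition of this kind, or else use extra dimensions.

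## References

Anandkumar, A., Hsu, D., and Kakade, S. M. (2012). A method of moments for mixture models and hidden Markov models. *COLT*.

Arora, S., Li, Y., Liang, Y., Ma, T., and Risteski, A. (2016). A latent variable model approach to PMI-based word embeddings. *TACL*, 4.

Bekka, B., de la Harpe, P., and Valette, A. (2008). *Kazhdan's Property (T)*. Cambridge University Press.

Browne, M. W. (1980). Factor analysis of multiple batteries by maximum likelihood. *British J. Math. Statist. Psych.*, 33.

Cai, T., Huang, F., Nakada, R., Zhang, L., and Zhou, D. (2024). Contrastive learning on multimodal analysis of electronic health records. arXiv:2403.14926.

Chawin, D. and Haviv, I. (2025). New hardness results for low-rank matrix completion. *MFCS*.

Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. *Psychometrika*, 1.

Feige, U. (1998). A threshold of ln n for approximating set cover. *J. ACM*, 45.

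Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. *SIAM J. Matrix Anal. Appl.*, 32.

Hardt, M., Meka, R., Raghavendra, P., and Weitz, B. (2014). Computational limits for matrix completion. *COLT*.

Ji, Z., Natarajan, A., Vidick, T., Wright, J., and Yuen, H. (2020). MIP\* = RE. arXiv:2001.04383.

Levy, O. and Goldberg, Y. (2014). Neural word embedding as implicit matrix factorization. *NeurIPS*.

Lubotzky, A. and Zelmanov, E. (2008). Dimension expanders. *J. Algebra*, 319.

Mančinska, L., Roberson, D. E., and Varvitsiotis, A. (2016). On deciding the existence of perfect entangled strategies for nonlocal games. *Chicago J. Theoret. Comput. Sci.*

Musco, C., Musco, C., and Woodruff, D. P. (2021). Simple heuristics yield provable algorithms for masked low-rank approximation. *ITCS*. arXiv:1904.09841.

Razenshteyn, I., Song, Z., and Woodruff, D. P. (2016). Weighted low rank approximations with provable guarantees. *STOC*.

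Tucker, L. R. (1958). An inter-battery method of factor analysis. *Psychometrika*, 23.

Tunçel, L., Vavasis, S. A., and Xu, J. (2022). Computational complexity of decomposing a symmetric matrix as a sum of positive semidefinite and diagonal matrices. arXiv:2209.05678.

Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

---

# Supplementary Material

## S1 Proof of Section 2

**Proof of Lemma 2.1.** Let the columns of $Q_L$ be an orthonormal basis of $\ker P_L$. Set $V_M=[V_{M,1},\dots,V_{M,m}]$, where
$$V_{L,L}=tQ_L,\qquad V_{M,L}=t^{-1}A_{ML}Q_L\ \ (M>L),\qquad V_{M,L}=t^{-1}P_MA_{ML}Q_L\ \ (M<L).$$
Fix $M<M'$. In $V_MV_{M'}^\top=\sum_LV_{M,L}V_{M',L}^\top$, the terms $L=M$ and $L=M'$ add up to
$$(I-P_M)A_{MM'}+P_MA_{MM'}(I-P_{M'})=A_{MM'}-P_MA_{MM'}P_{M'}.$$
Each other term has norm at most $a^2/t^2$. Also $\|V_M\|^2\le t^2+(m-1)a^2/t^2\le mt^2$. ∎

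**Proof of Proposition 2.2.** Let $W$ be any embedding of dimension $p$. The matrix $W_M[W_{M+1}^\top,\dots,W_m^\top]$ has rank at most $p$, so the Eckart–Young theorem gives
$$\sum_{M'>M}\|P_MA_{MM'}P_{M'}\|_F^2\le\sum_{M'>M}\|P_MA_{MM'}\|_F^2\le\sum_{M'>M}\|A_{MM'}-W_MW_{M'}^\top\|_F^2 .$$
Sum over $M$ and take the infimum over $W$. To keep the remaining error below $\eta$, it suffices that $\log t$ and the number of bits of precision be polynomial in the input length and $\log(1/\eta)$. ∎

## S2 Proof of Section 3

### S2.1 Proof of Proposition 3.4

**Construction.** Let $N=10\nu$, and view $\mathbb R^N$ as ten blocks of size $\nu$. Define
$$B=\mathbf 1_5\mathbf 1_5^\top\otimes I_\nu+\operatorname{diag}(0,\,2I+T_1,\dots,2I+T_4),\qquad
\Omega=\begin{pmatrix}(e_1e_2^\top-e_2e_1^\top)\otimes G&-B^\top\\ B&0\end{pmatrix},$$
where $e_1,e_2\in\mathbb R^5$. The matrix $\Omega$ is skew-symmetric. Subtracting the first block row of $B$ from the others leaves a block triangular matrix with diagonal $I,2I+T_1,\dots,2I+T_4$. Hence $\|\Omega\|\lesssim1$ and $\|\Omega^{-1}\|\lesssim1$.

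Let $E_l$ be the projection onto block $l$. Let $R_l$ vanish outside block $l$, and act on that block as $J$ if $l\le5$ and as $I-J$ if $l\ge6$. Write $k_l=\operatorname{rank}R_l$, so that $\sum_lk_l=5\nu$. Put $R_0=I-\sum_{l=1}^{10}R_l$ and
$$D_+=h^{10}R_0+\sum_{l=1}^{10}h^{l-1}R_l,\qquad F_+=\sum_{l=1}^{10}h^{-l}E_l,$$
$$D_-=h^{10}R_0+\sum_{l=1}^{10}h^{10-l}R_l,\qquad F_-=\sum_{l=1}^{10}h^{l-11}E_l .$$
These matrices are symmetric, with $D_\pm\succeq I$ and $h^{10}F_\pm\succeq I$. The array has $d_1=N$, $d_2=d_3=2N$ and
$$A_{12}=h^{10}[D_-,\ 0],\qquad A_{13}=h^{10}[D_+,\ 0],\qquad A_{23}=\begin{pmatrix}D_-\Omega D_+&D_-F_-\\F_+D_+&0\end{pmatrix}.$$
The claims about size, norms, running time and tensor products follow from these formulas.

**Proof of (a).** Let $U$ be a $\kappa$-solution, with projection $P_U$, and let $\mathcal K=U^5\oplus(U^\perp)^5\subset\mathbb R^N$. Then $\dim\mathcal K=5\nu$. Since $GU\perp U$ and $B(U^5)\subset U^5$, we have $y^\top\Omega z=0$ for all $y,z\in\mathcal K$.

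The map $J:U\to\operatorname{im}J$ is a bijection with singular values at least $\kappa$. So is its adjoint $P_U:\operatorname{im}J\to U$. Thus $\|J(I-P_U)\|^2\le1-\kappa^2$, which gives $\|(I-J)x\|\ge\kappa\|x\|$ on $U^\perp$. Therefore $\|E_lz\|\le\kappa^{-1}\|R_lz\|$ for $z\in\mathcal K$ and every $l$. Squaring and summing with the weights above,
$$\|F_\pm z\|\le(\kappa h)^{-1}\|D_\pm^{-1}z\|\qquad(z\in\mathcal K).\tag{S1}$$

Let $P_1,P_2,P_3$ project onto
$$\mathcal K^\perp,\qquad D_-^{-1}\mathcal K\oplus\mathbb R^N,\qquad D_+^{-1}\mathcal K\oplus\mathbb R^N,$$
respectively. Each of these spaces has codimension $5\nu$, and $P_1A_{12}P_2=P_1A_{13}P_3=0$. For $y,z\in\mathcal K$ and $y',z'\in\mathbb R^N$,
$$\begin{pmatrix}D_-^{-1}y\\y'\end{pmatrix}^{\!\top}A_{23}\begin{pmatrix}D_+^{-1}z\\z'\end{pmatrix}=y^\top F_-z'+y'^\top F_+z .$$
By (S1), $\|P_2A_{23}P_3\|\le(\kappa h)^{-1}$.

Apply Lemma 2.1 with $a=Ch^{20}$, for a large absolute constant $C$, and $t^2=ha^2$. The resulting embedding has dimension $15\nu$ and $\|V_M\|^2\lesssim h^{41}$. Each residual block has norm at most $2/(\kappa h)$ and rank at most $2N$. This proves (a).

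**Proof of (b).** No implied constant below depends on $h$, $\nu$ or $\mathcal I$.

*Step 1: passing to operator norms.* The three residual blocks $A_{MM'}-V_MV_{M'}^\top$ have in total at most $\delta\nu$ singular values above $\delta$. For each corresponding singular triple $(\sigma,u,v)$ of block $(M,M')$, append the column $\sqrt\sigma u$ to $V_M$, the column $\sqrt\sigma v$ to $V_{M'}$, and a zero column to the third matrix. This removes that singular value and changes no other block. The dimension is now at most $(15+2\delta)\nu$, and all residuals have norm at most $\delta$.

Write
$$V_1=h^{10}X,\qquad V_2=\begin{pmatrix}D_-Y\\F_+Y'\end{pmatrix},\qquad V_3=\begin{pmatrix}D_+Z\\F_-Z'\end{pmatrix}.$$
Read off the sub-blocks of the residuals, and use $D_\pm\succeq I$ and $h^{10}F_\pm\succeq I$. This gives
$$\|XY^\top-I\|,\ \ \|XZ^\top-I\|,\ \ \|YZ^\top-\Omega\|,\ \ \|Y'X^\top\|,\ \ \|Z'X^\top\|\ \le\ \delta,\tag{S2}$$
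$$\|F_+(Y'Z^\top-I)D_+\|,\ \ \|F_-(Z'Y^\top-I)D_-\|\ \le\ \delta.\tag{S3}$$
No bound on the individual factors is assumed or needed.

*Step 2: two nearly isotropic subspaces.* Define
$$\mathcal Y=\{y\in\mathbb R^N:Y^\top y\in\operatorname{im}X^\top\},\qquad \mathcal Z=\{z\in\mathbb R^N:Z^\top z\in\operatorname{im}X^\top\}.$$
By (S2), $X$ has rank $N$. Hence $\operatorname{im}X^\top$ has codimension at most $(5+2\delta)\nu$ in the embedding space, and so do $\mathcal Y$ and $\mathcal Z$ in $\mathbb R^N$.

Let $y\in\mathcal Y$, with $Y^\top y=X^\top x$. Multiplying by $Z$ gives $x=(ZX^\top)^{-1}ZY^\top y$, so $\|x-\Omega^\top y\|\lesssim\delta\|y\|$. For every $\tilde y\in\mathbb R^N$ it follows that
$$\langle Y^\top y,Y^\top\tilde y\rangle=x^\top XY^\top\tilde y=y^\top\Omega\tilde y+O(\delta\|y\|\|\tilde y\|).\tag{S4}$$
Taking $\tilde y=y$ and using skew-symmetry gives $\|Y^\top y\|^2\lesssim\delta\|y\|^2$.

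Likewise, let $z\in\mathcal Z$, with $Z^\top z=X^\top x'$. Multiplying by $Y$ gives $\|x'-\Omega z\|\lesssim\delta\|z\|$. Hence $\|Z^\top z\|^2=x'^\top XZ^\top z\lesssim\delta\|z\|^2$.

Now apply Cauchy–Schwarz to (S4), and to the relation $\langle Y^\top y,Z^\top z\rangle=y^\top\Omega z+O(\delta\|y\|\|z\|)$ from (S2). We obtain
$$|y^\top\Omega w|\lesssim\delta\|y\|\|w\|\qquad(y\in\mathcal Y,\ w\in\mathcal Y\cup\mathcal Z).\tag{S5}$$

*Step 3: two opposite triangular structures.* Fix $j\in[10]$. Suppose that $z\in\mathcal Z$ and $R_lz=0$ for $1\le l<j$. Then $\|D_+^{-1}z\|\le h^{1-j}\|z\|$. For $l<j$, (S3) gives
$$\|E_l(Y'Z^\top-I)z\|\le h^l\,\delta\,h^{1-j}\|z\|\le\delta\|z\|.$$
By (S2), $\|Y'Z^\top z\|=\|Y'X^\top x'\|\lesssim\delta\|z\|$. Therefore
$$\|E_lz\|\lesssim\delta\|z\|\qquad(l<j).\tag{S6}$$

Suppose next that $y\in\mathcal Y$ and $R_ly=0$ for $l>j$. Then $\|D_-^{-1}y\|\le h^{j-10}\|y\|$, while $\|E_lF_-^{-1}\|\le h^{10-j}$ for $l>j$. The same argument, with $Z'$ in place of $Y'$, gives
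$$\|E_ly\|\lesssim\delta\|y\|\qquad(l>j).\tag{S7}$$

*Step 4: splitting into blocks.* Let $\mathcal T_j$ be the space of pairs $(y,z)\in\mathcal Y\times\mathcal Z$ satisfying
$$R_ly=0\ \ (l>j),\qquad R_lz=0\ \ (1\le l<j),\qquad \Omega(y-z)\in\mathcal Y.$$
Counting linear conditions in $\mathbb R^{2N}$,
$$\dim\mathcal T_j\ge20\nu-3(5+2\delta)\nu-(5\nu-k_j)=k_j-6\delta\nu.$$

For $(y,z)\in\mathcal T_j$, put $w=\Omega(y-z)\in\mathcal Y$. By (S5),
$$\|w\|^2=w^\top\Omega y-w^\top\Omega z\lesssim\delta\|w\|(\|y\|+\|z\|).$$
Since $\|\Omega^{-1}\|\lesssim1$ and $\delta$ is small, $\|y-z\|\lesssim\delta\|y\|$. Together with (S6) and (S7), this gives $\|y-E_jy\|\lesssim\delta\|y\|$.

The map $(y,z)\mapsto E_jy$ is therefore injective on $\mathcal T_j$, and every unit vector in its image is within $O(\delta)$ of $\mathcal Y$. Identify block $j$ with $\mathbb R^\nu$, and let $\Pi_j$ project onto this image. Writing $\Omega_{jl}$ for the blocks of $\Omega$, we conclude from (S5) that
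$$\operatorname{tr}\Pi_j\ge k_j-6\delta\nu,\qquad\|\Pi_j\Omega_{jl}\Pi_l\|\lesssim\delta\qquad(j,l\in[10]).\tag{S8}$$

*Step 5: reading the relations.* Any two projections $P,Q$ on $\mathbb R^\nu$ satisfy
$$\|I-P-Q\|_F^2=\nu-\operatorname{tr}P-\operatorname{tr}Q+2\|PQ\|_F^2 .$$
For $j\le5$ we have $\Omega_{5+j,1}=\Omega_{6,j}=I$. The identity and (S8) give
$$\|I-\Pi_{5+j}-\Pi_1\|_F^2+\|I-\Pi_6-\Pi_j\|_F^2\lesssim\delta\nu.$$
Set $\Pi=\Pi_1$. Then $\Pi_1,\dots,\Pi_5$ are within $O(\sqrt{\delta\nu})$ of $\Pi$ in Frobenius norm, and $\Pi_6,\dots,\Pi_{10}$ are equally close to $I-\Pi$.

Substitute these approximations into (S8) for the blocks $\Omega_{12}=G$ and $\Omega_{6+i,1+i}=3I+T_i$. Since $(I-\Pi)\Pi=0$, the result is (3.1). ∎

We will use (3.1) through the following consequence of Cauchy–Schwarz. If $0\preceq\Pi_0\preceq I$, then
$$\operatorname{tr}(\Pi_0G\Pi_0G)\le\|\Pi G\Pi\|_F^2+2\sqrt\nu\,\|\Pi-\Pi_0\|_F.\tag{S9}$$

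### S2.2 Proof of Theorem 3.1

Take a formula with $q$ clauses as in Lemma S3.1. Form the usual graph on its $3q$ literal occurrences, joining two occurrences if they lie in the same clause or contradict each other. Degrees are at most six. If the formula is satisfiable, some independent set meets every clause. In the other case of the lemma, every independent set has size at most $(1-\gamma)q$.

To force $\Pi$ to be nearly diagonal at only a constant cost, we use property (T) for the conjugation action, an idea of Lubotzky and Zelmanov (2008).

Choose a prime $b\in[3q,6q]$, and let $r=b^2+b+1$. The group $SL_3(\mathbb Z)$ acts 2-transitively on the $r$ points of the projective plane over $\mathbb F_b$. Let $\pi_1,\pi_2,\pi_3$ be the permutation matrices of the generators in Lemma S3.2.

Also choose vectors $\sigma_v\in\{\pm1\}^r$, one for each vertex, any two of which differ in at least $r/4$ places. Distinct rows of a Sylvester–Hadamard matrix of order in $(r/2,r]$, padded with ones, have this property.

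Let $H$ be the adjacency matrix of the graph. Define a subspace system of size $\nu=3qr$ by
$$G=\tfrac16H\otimes I_r,\qquad T_i=I_{3q}\otimes\pi_i\ \ (i\le3),\qquad T_4=\bigoplus_v\operatorname{diag}(\sigma_v),\qquad J=I_q\otimes\tfrac13\mathbf 1_3\mathbf 1_3^\top\otimes I_r .$$
Here $k=qr$. Let $A=A(\mathcal I,h)$ and $p=15\nu$.

*The satisfiable case.* If an independent set $S_0$ meets every clause, then $\mathbb R^{S_0}\otimes\mathbb R^r$ is a $3^{-1/2}$-solution. By Proposition 3.4(a),
$$\text{some }V\text{ of dimension }p\text{ has }\ \mathcal L_A(V)\lesssim\nu/h^2\ \text{ and }\ \|V_M\|^2\lesssim h^{41}.\tag{S10}$$

*The other case.* Suppose that $\Pi$ satisfies (3.1) and that $r\ge1/\delta$. Each $T_i$ is orthogonal, so
$$\|T_i\Pi T_i^\top-\Pi\|_F^2=2\|(I-\Pi)T_i\Pi\|_F^2\lesssim\delta\nu .$$
By Lemma S3.2, $\Pi$ is within $O(\sqrt{\delta\nu})$ of its average under conjugation by the finite group generated by $T_1,T_2,T_3$. By 2-transitivity, this average has the form
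$$S\otimes(I_r-\mathbf 1\mathbf 1^\top/r)+S'\otimes\mathbf 1\mathbf 1^\top/r,\qquad 0\preceq S,S'\preceq I_{3q}.$$
Since $\|S-S'\|_F^2\le3q\le\delta\nu$, we get $\|\Pi-S\otimes I_r\|_F^2\lesssim\delta\nu$. The bound for $T_4$ now gives
$$r\sum_{v\ne v'}S_{vv'}^2\le\|T_4(S\otimes I_r)T_4-S\otimes I_r\|_F^2\lesssim\delta\nu .$$

Put $s_v=S_{vv}\in[0,1]$ and $\Pi_0=\operatorname{diag}(s_v)\otimes I_r$. Then $\|\Pi-\Pi_0\|_F^2\lesssim\delta\nu$. By (3.1) and (S9),
$$\sum_vs_v\ge q-O(\sqrt\delta\,q),\qquad\sum_{\{v,v'\}\text{ an edge}}s_vs_{v'}\lesssim\sqrt\delta\,q .$$
Select each vertex independently with probability $s_v$, and delete one endpoint of every edge inside the selection. This yields an independent set of expected size at least $(1-O(\sqrt\delta))q$.

For a small absolute rational constant $\delta=\delta_0$, this contradicts the bound $(1-\gamma)q$. Hence, for all sufficiently large formulas in this case and for every $h$,
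$$\text{every }V\text{ of dimension at most }(1+\delta_0/15)p\text{ has }\ \mathcal L_A(V)>\delta_0^3\nu.\tag{S11}$$

*Conclusion.* Take $h=\lceil C\sqrt\rho\,\rceil$, where $C$ is so large that (S10) implies $\rho\,\mathrm{OPT}_p(A)\le\delta_0^3\nu/2$. This integer has polynomially many bits. We have $\|A\|_F^2\lesssim h^{40}\nu\lesssim\rho^{20}\nu$. So some absolute $c_0\le\delta_0/15$ satisfies $c_0\rho^{-20}\|A\|_F^2\le\delta_0^3\nu/2$.

An algorithm as in the theorem would return a loss of at most $\delta_0^3\nu$ in the satisfiable case, and a larger loss in the other case. By Lemma S3.1, this implies P = NP. For $m>3$, add modalities whose blocks are zero. ∎

### S2.3 Proof of Theorem 3.2

*Part 1.* Let $\widehat A_{MM'}=n^{-1}\sum_i\xi_i^{(M)}\xi_i^{(M')\top}$. Each entry is unbiased, with variance at most $2/n$. Thus $\mathbb E\|\widehat A-A^\star\|_F^2\le2d^2/(3n)$. Using centered logits can only reduce this error, because $A^\star$ is centered.

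By (2.3), any $\widehat V$ with $\mathcal L_{\widehat A}(\widehat V)\le\mathrm{OPT}_p(\widehat A)+1/n$ has risk at most $(8d^2/3+2)/n$. This is at most $(3d^2-1)/n$, which leaves room for rounding. Such a $\widehat V$ exists in dimension $p$, and Proposition 2.2 computes one in dimension $2p$.

*Part 2.* We may take $K$ to be a positive integer. Start with the array of Supplementary S2.2, and replace each block by $A_{MM'}\otimes uu^\top$, where $u=\frac12(1,1,-1,-1)^\top$. The map $V_M\mapsto V_M\otimes u$ preserves the loss and produces centered embeddings. In the other direction, $V_M\mapsto(I\otimes u^\top)V_M$ does not increase the loss. So (S10) and (S11) still hold, with $d=200\nu$ and with $V$ centered in (S10).

Set
$$h=d^{2K+2},\qquad\tau=Ch^{41},\qquad n=h\tau^2,$$
where the integer $C$ is so large that $\|A_{MM'}\|$ and the bound on $\|V_M\|^2$ in (S10) are at most $\tau/4$. Then $n\lesssim h^{83}$ is polynomial in the size of the formula.

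Let $\Gamma$ have identity diagonal blocks and off-diagonal blocks $A_{MM'}/\tau$. Draw $n$ logit vectors from $N(0,\Gamma)$, generate the learner's data from them, and run the learner. Standard finite-precision sampling does this in polynomial time with total variation error $o(1)$. Accept if
$$\dim\widehat V\le(1+c_0)p\qquad\text{and}\qquad\tau^2\mathcal L_{A/\tau}(\widehat V)\le\delta_0^3\nu .$$
Since $\tau^2\mathcal L_{A/\tau}(\widehat V)=\mathcal L_A(\sqrt\tau\,\widehat V)$, the test never accepts when (S11) holds.

Suppose the formula is satisfiable, and take $V$ from (S10). The parameters
$$V_M^\star=V_M/\sqrt\tau,\qquad\Sigma_M=I-V_M^\star V_M^{\star\top}$$
satisfy Assumption 3.1. Their logit covariance $\Gamma^\star$ also has identity diagonal blocks. Both $\Gamma$ and $\Gamma^\star$ have spectrum in $[1/2,3/2]$. The Kullback–Leibler divergence between the two $n$-sample laws is therefore
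$$O\big(n\|\Gamma-\Gamma^\star\|_F^2\big)=O\big(n\,\mathcal L_A(V)/\tau^2\big)=O(\nu/h)=o(1).$$

By Pinsker's inequality, the learner's guarantee for this model holds on the simulated data with probability at least $2/3-o(1)$. On that event, using $n^{0.005}\lesssim h^{1/2}$,
$$\tau^2\mathcal L_{A/\tau}(\widehat V)\le2\tau^2\mathcal L_{A^\star}(\widehat V)+2\mathcal L_A(V)\lesssim\frac{d^Kn^{0.005}}{h}+\frac{\nu}{h^2}\lesssim\frac1d .$$
The test thus accepts all large satisfiable formulas with probability at least $1/2$. By Lemma S3.1, NP = RP. ∎

### S2.4 Proof of Theorem 3.3

Given a Turing machine, compute $\mathcal Q,\mathcal A,\mathcal F$ from Lemma S3.3. We use the associated game graph, as in Mančinska et al. (2016). Number the pairs in $\mathcal Q\times\mathcal A$ as $v=1,\dots,g$. Set $H_{vv'}=1$ if $(v,v')$ or $(v',v)$ lies in $\mathcal F$, or if $v\ne v'$ have the same question. Set $H_{vv'}=0$ otherwise.

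Define a subspace system $\mathcal I$ of size $g$ by
$$G=H/g,\qquad T_1=\operatorname{diag}(1,\dots,g)/g,\qquad T_2=T_3=T_4=0,$$
with $J$ the projection that averages over the answers to each question. Let $A=A(\mathcal I,h)$ and $p=15g$. We apply Proposition 3.4 to $\mathcal I\otimes I_\mu$, for which $\nu=g\mu$ and $k=|\mathcal Q|\mu$.

*The machine halts.* Identify $\mathbb C$ with $\mathbb R^2$, doubling $\mu$. The projections in Lemma S3.3 then become real projections $P_v$ on $\mathbb R^\mu$. They sum to $I$ for each question, and $P_vP_{v'}=0$ whenever $H_{vv'}=1$.

The subspace $U=\bigoplus_v\operatorname{im}P_v$ has dimension $k$, is invariant under $T_1\otimes I_\mu$, and is orthogonal to $(G\otimes I_\mu)U$. On it, $\|(J\otimes I_\mu)x\|^2=\|x\|^2/|\mathcal A|$. Thus $U$ is a $g^{-1/2}$-solution, and
$$\overline{\mathrm{OPT}}_p(A)\lesssim g^2/h^2.\tag{S12}$$

*The machine does not halt.* Suppose that $\mathrm{OPT}_{\mu p}(A\otimes I_\mu)<\delta^3g\mu$ for some $\mu$, and take $\Pi$ satisfying (3.1). Let $P_v$ be its $\mu\times\mu$ diagonal blocks, so that $0\preceq P_v\preceq I$, and put $\Pi_0=\bigoplus_vP_v$. The eigenvalues of $T_1$ are $1/g$ apart, so
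$$\|\Pi-\Pi_0\|_F^2\le g^2\|[T_1\otimes I_\mu,\Pi]\|_F^2\lesssim g^2\delta\nu .$$
By (S9),
$$\sum_{v,v'}H_{vv'}\operatorname{tr}(P_vP_{v'})\lesssim g^4\sqrt\delta\,\mu .$$
For a question $x$, let $S_x=\sum_aP_{(x,a)}$. Expanding the square and using $P_v^2\preceq P_v$,
$$\sum_x\|S_x-I\|_F^2\le k-\operatorname{tr}\Pi+\sum_{v,v'}H_{vv'}\operatorname{tr}(P_vP_{v'})\lesssim g^4\sqrt\delta\,\mu .$$

Using functional calculus, set $W_x=\max(S_x,I)^{-1/2}$ and
$$P'_{(x,a)}=W_xP_{(x,a)}W_x+(I-S_x)_+/|\mathcal A| .$$
These matrices are positive semidefinite and sum to $I$ for each $x$. Since $\|W_x\|\le1$ and $\|W_x-I\|_F\le\|S_x-I\|_F$, we have $\|P'_{(x,a)}-P_{(x,a)}\|_F\le3\|S_x-I\|_F$. Consequently
$$\frac1\mu\sum_{(v,v')\in\mathcal F}\operatorname{tr}(P'_vP'_{v'})\lesssim g^4\delta^{1/4}.$$
For $\delta=c_1g^{-16}$, with $c_1$ a small absolute rational constant, this contradicts Lemma S3.3. Hence $\overline{\mathrm{OPT}}_p(A)\ge\delta^3g$ for every $h$.

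Finally, take $s=\delta^3g/\lceil\rho\rceil$, and choose $h$ so that the bound in (S12) is at most $s$. Both choices are computable from $g$. An algorithm as in the theorem would then decide the halting problem. ∎

## S3 Auxiliary Results

We use the following three known results without proof.

**Lemma S3.1** (PCP theorem with bounded occurrences; Feige, 1998). *There is an absolute $\gamma>0$ for which the following problem is NP-hard. The input is a CNF formula in which every clause has three distinct variables and every variable occurs in five clauses. The task is to distinguish satisfiable formulas from those in which every assignment satisfies at most a fraction $1-\gamma$ of the clauses.*

**Lemma S3.2** (Kazhdan's property (T); see Bekka et al., 2008). *The matrices $g_1=I+e_1e_2^\top$, $g_2=I+e_2e_3^\top$ and $g_3=I+e_3e_1^\top$ generate $SL_3(\mathbb Z)$. There is an absolute constant $C$ such that, in every unitary representation of this group, every vector $x$ is within $C\max_i\|g_ix-x\|$ of its projection onto the invariant vectors.*

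**Lemma S3.3** (Ji et al., 2020). *From a Turing machine one can compute finite sets $\mathcal Q$ of questions and $\mathcal A$ of answers, and a set $\mathcal F\subset(\mathcal Q\times\mathcal A)^2$ of forbidden pairs, with the following properties.*

1. *If the machine halts, there are $\mu\ge1$ and projections $P_{(x,a)}$ on $\mathbb C^\mu$ with $\sum_aP_{(x,a)}=I$ for every $x$, and $P_vP_{v'}=0$ for all $(v,v')\in\mathcal F$.*
2. *If it does not halt, then for every $\mu$, all positive semidefinite $\mu\times\mu$ matrices with $\sum_aP_{(x,a)}=I$ for every $x$ satisfy $\mu^{-1}\sum_{(v,v')\in\mathcal F}\operatorname{tr}(P_vP_{v'})\ge1/2$.*

Here $\mathcal F$ lists the rejected answers to those question pairs that have positive probability in the game of Ji et al. Property 1 is the perfect finite-dimensional synchronous strategy that their proof supplies in the halting case. Property 2 is their bound of $1/2$ on the entangled value, applied to the measurements $P$ and $P^\top$ on a maximally entangled state.
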